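\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Tr}{Trace}

\title{The accuracy of Strassen-like algorithms, by elementary means}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give short proofs of the two results by which Dumas, Pernet and Sedoglavic show that Strassen's algorithm is not optimally accurate. First, we derive their error bound for recursive bilinear algorithms from a single perturbation estimate for a trilinear map. Second, we minimize their Frobenius growth factor over the whole of Strassen's orbit, using the area formula for a triangle and the inequality of arithmetic and geometric means. This gives the minimum \(2\sqrt2+16/\sqrt3\) and all the minimizers, without the gradients, Hessians or geodesic convexity of earlier proofs.
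\end{abstract}

\section{Introduction}

Strassen~\cite{Str} multiplied \(2\times2\) matrices with seven products, and de Groote~\cite{dG} showed that any other way of doing so comes from Strassen's by changes of basis. These changes of basis affect rounding errors. Dumas, Pernet and Sedoglavic~\cite{DPS} exploit this in two steps. Their Theorem~12 bounds the error of any recursive bilinear algorithm in terms of a growth factor. Their Proposition~15 minimizes a relaxation \(\gamma_{2,1}\) of that factor over a two-parameter part of the orbit, which lowers it from Strassen's \(14.828\) to
\[
2\sqrt2+16/\sqrt3\approx12.066 .
\]
For the whole orbit they give the lower bound \(11.755\). Xie et al.~\cite{Xie} later proved that \(12.066\) is the global minimum, by combining geodesic convexity on \((\mathrm{SL}_2(\RR)/\mathrm{SO}_2)^3\) with an exact check of criticality.

We reprove both steps. For the error bound we keep the usual induction on the depth and shorten its step. All the roundings of one level perturb the three arguments of one trilinear map, so they can be estimated together.

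For the minimum the argument is of a different kind from the earlier ones. The quantity \(\gamma_{2,1}\) is a sum of seven terms, each depending on three changes of basis. A determinant bounds one of them. The \emph{product} of the other six splits into factors that depend on one change of basis each, and every factor is the product of the sides of a triangle of area \(1/2\). Equilateral triangles are therefore optimal.

Section~\ref{sec:tensor} writes Strassen's formula in the form we need. Section~\ref{sec:error} proves the error bound, and Section~\ref{sec:orbit}, which does not depend on it, finds the minimum on the orbit. Neither proof uses an outside result. Section~\ref{sec:bounds} passes to all seven-product formulas through de Groote's theorem, as~\cite{DPS,Xie} do.

\section{Strassen's formula seen as a tensor}\label{sec:tensor}

Let \(\langle M,A\rangle=\Tr(M^\intercal A)\), with norm \(\|\cdot\|_F\). A \emph{formula} for the \(2\times2\) matrix product is a decomposition \(\sum_{i=1}^rM_i\otimes N_i\otimes O_i\), with real \(2\times2\) factors, such that
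\[
\Tr(ABC)=\sum_{i=1}^r\langle M_i,A\rangle\langle N_i,B\rangle\langle O_i,C\rangle
\qquad\text{for all }A,B,C.
\]
Equivalently, \(AB=\sum_i\langle M_i,A\rangle\langle N_i,B\rangle O_i^\intercal\). Its Hopcroft--Musinski (\textsc{hm}) representation \([L;R;P]\) consists of the three \(r\times4\) matrices whose rows \(L_i,R_i,P_i\) list the entries of \(M_i,N_i,O_i^\intercal\).

Let \(\e_1,\e_2\) be the canonical basis of \(\RR^2\), and put
\begin{equation}\label{eq:XY}
\begin{aligned}
X_1&=(\e_1-\e_2)\,\e_2^\intercal,&\quad X_2&=\e_2\,(\e_1+\e_2)^\intercal,&\quad X_3&=\e_1\e_1^\intercal,\\
Y_1&=(\e_2-\e_1)\,\e_1^\intercal,& Y_2&=\e_1\,(\e_1+\e_2)^\intercal,& Y_3&=\e_2\e_2^\intercal.
\end{aligned}
\end{equation}
With indices modulo \(3\), Strassen's formula is
\begin{equation}\label{eq:S}
\mathcal S=I\otimes I\otimes I+\sum_{i=1}^3X_i\otimes X_{i+1}\otimes X_{i+2}+\sum_{i=1}^3Y_i\otimes Y_{i+1}\otimes Y_{i+2}.
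\end{equation}
These are the seven terms of~\cite[Eq.~(4)]{DPS}, grouped according to their known cyclic symmetry (see~\cite{CILO}).

\begin{definition}
An \emph{isotropy} is a triple \(\mathsf g=(U,V,W)\) of real \(2\times2\) matrices of determinant \(\pm1\). It acts on each term of a formula by
\[
\mathsf g\diamond(M\otimes N\otimes O)=U^{-\intercal}MV^\intercal\otimes V^{-\intercal}NW^\intercal\otimes W^{-\intercal}OU^\intercal .
\]
\end{definition}

The result is again a formula, because \(\Tr(U^{-1}AV\cdot V^{-1}BW\cdot W^{-1}CU)=\Tr(ABC)\). The following converse is needed only in Section~\ref{sec:bounds}.

\begin{theorem}[de Groote {\cite[Theorem~0.1]{dG}}]\label{thm:dG}
Up to their order, the rank-one tensors of any real seven-product formula for the \(2\times2\) matrix product are those of \(\mathsf g\diamond\mathcal S\) for some isotropy \(\mathsf g\).
\end{theorem}

\section{Accuracy bound for recursive bilinear operators}\label{sec:error}

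In this section \(L\), \(R\) and \(P=(p_{ij})\) are arbitrary real matrices of sizes \(r\times e\), \(r\times f\) and \(r\times g\). For a vector \(u\) cut into equal blocks \(u_1,\dots,u_n\) and for \(\lambda\in\RR^n\), write \(\lambda\cdot u=\sum_h\lambda_hu_h\). Starting from a bilinear map \(\beta^{(0)}\), define \(\beta^{(\ell)}:\RR^{e_0e^\ell}\times\RR^{f_0f^\ell}\to\RR^{g_0g^\ell}\) by its \(g\) output blocks
\begin{equation}\label{eq:rec}
\beta^{(\ell)}(u,v)_j=\sum_{i=1}^rp_{ij}\,\beta^{(\ell-1)}(L_i\cdot u,\;R_i\cdot v).
\end{equation}

Each space carries a norm \(\|\cdot\|\), with dual norm \(\|\cdot\|_*\). Since the dimension varies along the recursion, these norms must be compatible. With \(|\cdot|\) taken entrywise, we require
\begin{equation}\label{eq:norms}
\|x\|_\infty\le\|x\|,\qquad |x|\le|y|\ \Rightarrow\ \|x\|\le\|y\|,\qquad \|\lambda\cdot u\|\le\|\lambda\|_*\|u\|.
\end{equation}
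By the second condition, neither \(\|\cdot\|\) nor \(\|\cdot\|_*\) depends on the signs of the entries. Every \(q\)-norm with \(1\le q\le\infty\) satisfies~\eqref{eq:norms}, by H\"older's inequality. We write \(\|\lambda\|_0\) for the number of nonzero entries of \(\lambda\).

The model of arithmetic is the standard one~\cite{Hig}, as in~\cite{DPS}: the coefficients are exact, and each operation multiplies its exact result by some \(1+\delta\) with \(|\delta|\le\eps\). Put \(\theta=1+\eps\). In a linear combination with \(n\) nonzero coefficients, each term undergoes one multiplication and at most \(n-1\) additions. Hence the computed value of \(\lambda\cdot u\) is
\begin{equation}\label{eq:round}
\sum_h\lambda_hD_hu_h,\qquad\text{with }D_h\text{ diagonal and }|D_h-I|\le(\theta^{\|\lambda\|_0}-1)I .
\end{equation}
Let \(\widehat\beta^{(\ell)}\) denote the evaluation of~\eqref{eq:rec} in this model.

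\begin{definition}
The \emph{growth factor} \(\gamma\) and the constant \(Q_0\) are those of~\cite{DPS}:
\[
\gamma=\max_j\sum_{i=1}^r\|L_i\|_*\|R_i\|_*|p_{ij}|,\qquad
Q_0=\max_{i,j:\ p_{ij}\ne0}\bigl(\|L_i\|_0+\|R_i\|_0+\|(P^\intercal)_j\|_0\bigr).
\]
We let \(\mu_\ell\) and \(\eta_\ell\) be the least constants such that, for all inputs and all roundings,
\[
\|\beta^{(\ell)}(u,v)\|_\infty\le\mu_\ell\|u\|\|v\|,\qquad
\|\widehat\beta^{(\ell)}(u,v)-\beta^{(\ell)}(u,v)\|_\infty\le\eta_\ell\|u\|\|v\|.
\]
\end{definition}

\begin{theorem}\label{thm:error}
For every \(\ell\ge0\),
\begin{equation}\label{eq:main}
\eta_\ell\le\theta^{\ell Q_0}\Bigl(\gamma^\ell\eta_0+Q_0\,\eps\sum_{d=0}^{\ell-1}\gamma^{\ell-d}\mu_d\Bigr).
\end{equation}
In particular \(\eta_\ell\le\kappa\eps+O(\eps^2)\) in the two following cases.
\begin{enumerate}
\item[(a)] For a recursive matrix product of inner dimension \(K=k_0k^\ell\), with the conventional algorithm as base case,
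\[
\kappa=\gamma^\ell\Bigl(k_0^2+\frac{Q_0k_0\gamma}{\gamma-k}\Bigr)-\frac{Q_0K\gamma}{\gamma-k}
\qquad\text{(read as a limit if \(\gamma=k\)).}
\]
\item[(b)] For any operator whose base case satisfies \(\mu_0\le\gamma_0\) and \(\eta_0\le(1+Q_0)\gamma_0\eps+O(\eps^2)\),
\[
\kappa=\gamma^\ell\gamma_0\bigl(1+(1+\ell)Q_0\bigr).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let \(\ell\ge1\), and drop the index \(\ell-1\) from \(\beta,\widehat\beta,\mu,\eta\). Fix \(i,j\) with \(p_{ij}\ne0\), and let \(a,b,c\) be \(\|L_i\|_0,\|R_i\|_0,\|(P^\intercal)_j\|_0\), so that \(a+b+c\le Q_0\). The operands \(x=L_i\cdot u\) and \(y=R_i\cdot v\) have norms at most \(s=\|L_i\|_*\|u\|\) and \(t=\|R_i\|_*\|v\|\). By~\eqref{eq:round} and~\eqref{eq:norms}, rounding replaces the term \(p_{ij}\beta(x,y)\) of~\eqref{eq:rec} by \(p_{ij}D\widehat\beta(\widehat x,\widehat y)\), where
\[
\|\widehat x-x\|\le(\theta^a-1)s,\qquad\|\widehat y-y\|\le(\theta^b-1)t,\qquad|D-I|\le(\theta^c-1)I .
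\]
Expand the trilinear expression \(D\beta(\widehat x,\widehat y)\) around \((I,x,y)\). The bounds on its eight terms add up to \(\theta^{a+b+c}\mu st\), of which \(\mu st\) belongs to \(\beta(x,y)\). Replacing \(\beta\) by \(\widehat\beta\) costs at most another \(\theta^{a+b+c}\eta st\). Thus
\begin{equation}\label{eq:step}
\|D\widehat\beta(\widehat x,\widehat y)-\beta(x,y)\|_\infty
\le\bigl(\theta^{Q_0}\eta+(\theta^{Q_0}-1)\mu\bigr)st
\le\theta^{Q_0}(\eta+Q_0\eps\mu)\,st .
\end{equation}
Multiplying by \(|p_{ij}|\) and summing over \(i\) gives \(\eta_\ell\le\gamma\theta^{Q_0}(\eta_{\ell-1}+Q_0\eps\mu_{\ell-1})\), and~\eqref{eq:main} follows by induction.

In case~(a), each entry of \(\beta^{(d)}(u,v)\) is an inner product of length \(k_0k^d\). So \(\mu_d\le k_0k^d\), and~\eqref{eq:round} gives \(\eta_0\le k_0(\theta^{k_0}-1)=k_0^2\eps+O(\eps^2)\). It remains to use \(\sum_{d<\ell}\gamma^{\ell-d}k^d=\gamma(\gamma^\ell-k^\ell)/(\gamma-k)\).

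In case~(b), the triangle inequality in~\eqref{eq:rec} gives \(\mu_d\le\gamma\mu_{d-1}\). So each of the \(\ell\) terms of the sum in~\eqref{eq:main} is at most \(\gamma^\ell\gamma_0\).
\end{proof}

With \(G=g_0g^\ell\) we have \(\ell=\log_k(K/k_0)=\log_g(G/g_0)\), so (a) and~(b) are the two bounds of~\cite[Theorem~12]{DPS}, with the same constants. Inequality~\eqref{eq:main} also makes the second-order term explicit.

\begin{remark}
We have written out two conventions that the proof in~\cite{DPS} uses but its statement leaves implicit.

The first is~\eqref{eq:norms}, used there in Lemma~9 and Eqs.~(22)--(26). The words ``any choice of norm'' need some such convention: replacing \(\|\cdot\|_\infty\) by a small multiple of itself would already make~(a) false for \(\ell=0\).

The second is the accuracy of the base case, which is the initial condition in~\cite[Eq.~(28)]{DPS}. It cannot be dropped, since it is the case \(\ell=0\) of the conclusion. The hypothesis in~(b) holds when the recursion ends with one scalar multiplication. By~\eqref{eq:main} with \(\ell=1\), it also holds when the base case is evaluated from an \textsc{hm} representation whose two constants are at most \(\gamma_0\) and \(Q_0\).
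\end{remark}

The induction on the depth, and the use of the true size of a matrix product in~(a), go back to Brent~\cite{Bre} and Higham~\cite{Hig} for Strassen's and Winograd's algorithms. General recursive schemes are treated in~\cite{BL,DDHK,BBDLS}, with an extra logarithmic factor, and a single level in general norms in~\cite{DL}. What is simplified here is the inductive step. In~\cite{DPS} it follows sums, scalings, operands and recursive calls separately through Eqs.~(17)--(27), with two preparatory lemmas, and the extended version~\cite{DPS2} takes the same route. Estimate~\eqref{eq:step} replaces that chain.

The extended version also measures the output in a \(p\)-norm. Since~\eqref{eq:step} holds in that norm too, so does~\eqref{eq:main}, once the maximum over \(j\) in \(\gamma\) is replaced by a \(p\)-norm. Any geometric bound on \(\mu_d\) then gives the formula of~\cite[Theorem~18]{DPS2}.

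\section{Growth factor along Strassen's orbit}\label{sec:orbit}

We return to \(2\times2\) matrices, and vector norms are now Euclidean. The \emph{weights} of a formula are the numbers \(w_i=\|M_i\|_F\|N_i\|_F\|O_i\|_F\). They depend only on the rank-one tensors, and not on how these are factored. The relaxed growth factor of~\cite{DL,DPS} is
\[
\gamma_{2,1}=\sum_iw_i\ \ge\ \gamma .
\]
Put \(\sigma=2/\sqrt3\). We need one classical inequality on triangles, often attributed to P\'olya and Szeg\H{o}.

\begin{lemma}\label{lem:triangle}
If \(|\det T|=1\), then for either sign
\[
\tau_\pm(T):=\|T\e_1\|\,\|T\e_2\|\,\|T(\e_1\pm\e_2)\|\ \ge\ \sigma^{3/2},
\]
with equality if and only if all three lengths equal \(\sqrt\sigma\).
\end{lemma}

\begin{proof}
The three lengths are the sides of a triangle of area \(1/2\), with angles \(\alpha_1,\alpha_2,\alpha_3\). The product of two sides and the sine of their angle is therefore \(1\). Multiplying these three relations gives \(\tau_\pm(T)^2\prod_i\sin\alpha_i=1\). As \(\log\sin\) is strictly concave on \((0,\pi)\), we have \(\prod_i\sin\alpha_i\le\sin^3(\pi/3)=\sigma^{-3}\), with equality exactly when the triangle is equilateral.
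\end{proof}

\begin{theorem}\label{thm:min}
For every isotropy \(\mathsf g=(U,V,W)\) and every \(p>0\), the weights of \(\mathsf g\diamond\mathcal S\) satisfy
\[
\sum_{i=1}^7w_i^p\ \ge\ (2\sqrt2)^p+6\,\sigma^{3p}.
\]
In particular \(\gamma_{2,1}(\mathsf g\diamond\mathcal S)\ge2\sqrt2+16/\sqrt3\). Equality holds if and only if
\begin{equation}\label{eq:gram}
U^\intercal U=V^\intercal V=W^\intercal W=\Gamma,\qquad\text{where }
\Gamma=\sigma\begin{bmatrix}1&-1/2\\-1/2&1\end{bmatrix}.
\end{equation}
\end{theorem}

\begin{proof}
The three factors of \(\mathsf g\diamond(I\otimes I\otimes I)\) have determinant \(\pm1\). Since \(a^2+b^2+c^2+d^2\ge2|ad-bc|\), each has norm at least \(\sqrt2\). Hence \(w_1\ge2\sqrt2\).

For a rank-one matrix, \(\|U^{-\intercal}xy^\intercal V^\intercal\|_F=\|U^{-\intercal}x\|\,\|Vy\|\). In each line of~\eqref{eq:XY}, the vector \(x\) runs through \(\e_1,\e_2,\pm(\e_1-\e_2)\) and the vector \(y\) through \(\e_1,\e_2,\e_1+\e_2\). Lemma~\ref{lem:triangle} therefore gives
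\[
\prod_{i=1}^3\|U^{-\intercal}X_iV^\intercal\|_F=\prod_{i=1}^3\|U^{-\intercal}Y_iV^\intercal\|_F=\tau_-(U^{-\intercal})\,\tau_+(V)\ \ge\ \sigma^3,
\]
and likewise for \((V,W)\) and \((W,U)\). Each \(X_i\) and each \(Y_i\) occurs exactly once in each of the three positions in~\eqref{eq:S}. So \(w_2\cdots w_7\ge\sigma^{18}\), and by the inequality of arithmetic and geometric means
\[
w_2^p+\dots+w_7^p\ \ge\ 6\,(w_2\cdots w_7)^{p/6}\ \ge\ 6\,\sigma^{3p}.
\]

If equality holds, then by Lemma~\ref{lem:triangle} each of \(U,V,W\) sends \(\e_1,\e_2,\e_1+\e_2\) to vectors of length \(\sqrt\sigma\), which is~\eqref{eq:gram}. Conversely, assume~\eqref{eq:gram}. Since
\(\Gamma^{-1}=\sigma\left[\begin{smallmatrix}1&1/2\\1/2&1\end{smallmatrix}\right]\),
the three inverse transposes send \(\e_1,\e_2,\e_1-\e_2\) to vectors of length \(\sqrt\sigma\) as well. All eighteen rank-one factors then have norm \(\sigma\), and the other three have squared norm \(\Tr(\Gamma^{-1}\Gamma)=2\). So equality holds.
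\end{proof}

Proposition~15 of~\cite{DPS} is the special case \(p=1\) and
\(U=V=W=\left[\begin{smallmatrix}\rho&\rho\xi\\0&1/\rho\end{smallmatrix}\right]\) with \(\rho>0\).
In this family, \eqref{eq:gram} holds exactly at \((\rho,\xi)=(\sqrt[4]{4/3},-1/2)\), which is the point found there. We write \(\mathcal S^\star\) for the resulting formula. In particular the bounds of Theorem~\ref{thm:min} are attained.

The global minima for \(p=1\) and \(p=2\), the latter equal to \(200/9\), are proved in~\cite{Xie}, together with uniqueness for \(p=2\). The sequel~\cite{Xie2} also credits the case \(p=2\) to a 2021 work of Turner, which we have not seen. The equilateral triangle appears earlier in the work of Grochow and Moore~\cite{GM}, who use it to construct Strassen's algorithm. Here it is the equality case of the lower bound.

\begin{remark}
The gain is also visible in the unrelaxed factor \(\gamma\) of Theorem~\ref{thm:error}. In the Euclidean norm, \(\gamma\) is the largest entry of \(\sum_i\|M_i\|_F\|N_i\|_F\,|O_i|\). For \(\mathcal S\) and \(\mathcal S^\star\) this matrix is, respectively,
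\[
\begin{bmatrix}4+2\sqrt2&2\sqrt2\\2\sqrt2&4+2\sqrt2\end{bmatrix}
\qquad\text{and}\qquad
\begin{bmatrix}6&3\sigma^3/2\\5\sigma^3/2&6\end{bmatrix}.
\]
Thus \(\gamma\) drops from about \(6.83\) to \(6\). Unlike \(\gamma_{2,1}\), it varies under orthogonal isotropies, and the representative chosen in~\cite[Table~1]{DPS} reaches \(5.97\).
\end{remark}

\section{Sharp lower bounds}\label{sec:bounds}

The lower bounds of~\cite[Section~5]{DPS} for seven-product formulas need no separate optimization. For \(q>0\), write \(\|L\|_{2,q}=(\sum_i\|L_i\|^q)^{1/q}\).

\begin{corollary}\label{cor:all}
Every \textsc{hm} representation \([L;R;P]\) of a real seven-product formula for the \(2\times2\) matrix product satisfies
\[
\gamma_{2,1}\ge2\sqrt2+16/\sqrt3
\qquad\text{and}\qquad
\|L\|_{2,q}\|R\|_{2,q}\|P\|_{2,q}\ge\bigl(2^{q/2}+6\sigma^q\bigr)^{3/q}\quad(q>0).
\]
Both bounds are attained by \(\mathcal S^\star\). In particular the least value of \(\|L\|_F\|R\|_F\|P\|_F\) is \(10^{3/2}\).
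\end{corollary}

\begin{proof}
By Theorem~\ref{thm:dG}, the weights are those of some \(\mathsf g\diamond\mathcal S\). H\"older's inequality gives
\(\sum_iw_i^{q/3}\le(\|L\|_{2,q}\|R\|_{2,q}\|P\|_{2,q})^{q/3}\).
Now apply Theorem~\ref{thm:min} with \(p=1\) and with \(p=q/3\). For \(\mathcal S^\star\), each of \(L,R,P\) has one row of norm \(\sqrt2\) and six rows of norm \(\sigma\), which gives equality.
\end{proof}

This contains Proposition~17 of~\cite{DPS} and sharpens its Corollary~20.

\begin{remark}
Applying the inequality of means to all seven weights, instead of six, would give only
\[
\gamma_{2,1}\ge7\bigl(2\sqrt2\,\sigma^{18}\bigr)^{1/7}=\tfrac{28}{9}\,2^{11/14}\,3^{5/7}\approx11.755 .
\]
This is exactly the constant of~\cite[Corollary~20]{DPS}. The gap of \(2.6\%\) left there is thus the loss from averaging \(w_1\) with six smaller weights.
\end{remark}

\section{Conclusion and future work}

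The error bound of~\cite{DPS} follows from one trilinear estimate, and its optimality results from one inequality on triangles. Table~\ref{tab:compare} compares these proofs with the earlier ones. We have not revisited the operation counts or the experiments of~\cite{DPS}.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}p{0.27\linewidth}p{0.42\linewidth}p{0.23\linewidth}@{}}
\toprule
Result&Earlier proof&Here\\
\midrule
Error bound&Chain of first-order estimates~\cite{DPS,DPS2}&Estimate~\eqref{eq:step}\\
\(\gamma_{2,1}\), two parameters&Gradient and Hessian~\cite{DPS}&Theorem~\ref{thm:min}, \(p=1\)\\
\(\gamma_{2,1}\), whole orbit&Geodesic convexity and criticality~\cite{Xie}&Theorem~\ref{thm:min}, \(p=1\)\\
\(\|L\|_F\|R\|_F\|P\|_F\)&Critical points in four variables, Hessian~\cite{DPS}&Theorem~\ref{thm:min}, \(p=2/3\)\\
\(\sum_iw_i^2\), with uniqueness&Convexity, moment map, Hessian~\cite{Xie}&Theorem~\ref{thm:min}, \(p=2\)\\
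\bottomrule
\end{tabular}
\caption{Comparing the proofs.}\label{tab:compare}
\end{table}

Theorem~\ref{thm:min} concerns the relaxed growth factor and does not determine the minimum of \(\gamma\) itself. The splitting of the product of the weights uses only that the factors have rank one, so it may also be useful for larger formulas with many such factors.

\begin{thebibliography}{99}\small
\bibitem{BBDLS} G.~Ballard, A.~R. Benson, A.~Druinsky, B.~Lipshitz and O.~Schwartz. Improving the numerical stability of fast matrix multiplication. \emph{SIAM J. Matrix Anal. Appl.} 37(4):1382--1418, 2016.
\bibitem{BL} D.~Bini and G.~Lotti. Stability of fast algorithms for matrix multiplication. \emph{Numer. Math.} 36:63--72, 1980.
\bibitem{Bre} R.~P. Brent. \emph{Algorithms for matrix multiplication}. Report CS~157, Stanford University, 1970.
\bibitem{CILO} L.~Chiantini, C.~Ikenmeyer, J.~M. Landsberg and G.~Ottaviani. The geometry of rank decompositions of matrix multiplication I: \(2\times2\) matrices. arXiv:1610.08364.
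\bibitem{DL} Z.~Dai and L.-H. Lim. Numerical stability and tensor nuclear norm. \emph{Numer. Math.} 155:345--376, 2023.
\bibitem{DDHK} J.~Demmel, I.~Dumitriu, O.~Holtz and R.~Kleinberg. Fast matrix multiplication is stable. \emph{Numer. Math.} 106:199--224, 2007.
\bibitem{DPS} J.-G. Dumas, C.~Pernet and A.~Sedoglavic. Strassen's algorithm is not optimally accurate. \emph{Proc. ISSAC 2024}. arXiv:2402.05630.
\bibitem{DPS2} J.-G. Dumas, C.~Pernet and A.~Sedoglavic. Towards automated generation of fast and accurate algorithms for recursive matrix multiplication. arXiv:2506.19405.
\bibitem{GM} J.~A. Grochow and C.~Moore. Designing Strassen's algorithm. arXiv:1708.09398. See also Matrix multiplication algorithms from group orbits, arXiv:1612.01527.
\bibitem{dG} H.~F. de Groote. On varieties of optimal algorithms for the computation of bilinear mappings II. Optimal algorithms for \(2\times2\)-matrix multiplication. \emph{Theoret. Comput. Sci.} 7(2):127--148, 1978.
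\bibitem{Hig} N.~J. Higham. \emph{Accuracy and Stability of Numerical Algorithms}, 2nd edition. SIAM, 2002.
\bibitem{Str} V.~Strassen. Gaussian elimination is not optimal. \emph{Numer. Math.} 13:354--356, 1969.
\bibitem{Xie} S.~Xie, S.~Xie, Y.~Cao, D.~Ran, W.~Yang and T.~Xie. Fast matrix multiplication in fp8: certified coefficient optimization and measured error. arXiv:2609.26077.
\bibitem{Xie2} S.~Xie, S.~Xie, D.~Ran, W.~Yang and T.~Xie. The gauge of low-precision fast matrix multiplication. arXiv:2612.50850.
\end{thebibliography}

\end{document}
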